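# Blind Spots of HSIC Sensitivity Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sensitivity map of the Hilbert-Schmidt independence criterion (HSIC) is the gradient of the measure with respect to the data points. It has replaced HSIC in feature ranking and causal inference, which presumes that it vanishes only under independence. We determine when this holds for the nonlinear radial kernels that are conditionally positive definite in every dimension. Call a dependent sample with zero map a *blind spot*. The total map has no blind spot in any dimension if and only if at least one of the two kernels is self-decomposable in the sense of Lévy. The map of one variable of fixed dimension $d$, against a second variable of arbitrary dimension, has none if and only if its kernel is self-decomposable on $\mathbb R^d$. Distance covariance therefore has no blind spots, while every pair of bounded kernels in the class has them. With the Gaussian kernel, for each $n\ge10$ there are $n$ distinct points on the line $y=x$ whose sensitivities are all zero. In contrast, the map of the randomized HSIC detects any fixed dependent sample almost surely, even with one random feature per variable.

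## 1 Introduction

A dependence measure is expected to vanish only when the variables are independent. Correlation coefficients lack this property, and it is the main reason for turning to kernels. HSIC has it for suitable kernels (Gretton et al., 2005), and these kernels are well understood (Gretton, 2015; Szabó and Sriperumbudur, 2018). Distance covariance (Székely et al., 2007) and its generalizations (Böttcher et al., 2018) are instances of HSIC (Sejdinovic et al., 2013).

To see where the dependence comes from, Pérez-Suay and Camps-Valls (2016) differentiated HSIC with respect to each entry of the data matrices. They ranked features by the resulting *sensitivity map* (SM), and reported better causal decisions when its size was substituted for HSIC. Johnson et al. (2020) related the map to leverage. These uses raise a question that does not seem to have been asked: *is the sensitivity map itself an independence criterion?*

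The closest results concern other objects. Liu and Ruan (2024) show that maximizing HSIC over feature subsets or weights can discard relevant features. Critical points have been studied for the maximum mean discrepancy to a fixed target (Arbel et al., 2019; Boufadène and Vialard, 2025). For the distance kernel, Rosenzweig et al. (2026) prove that absolutely continuous critical points equal the target under a first-moment condition, and they construct particle saddles. Our problem has no fixed target, since the product of the marginals moves with the data. It admits a necessary and sufficient condition on the kernel.

We work with nonlinear radial kernels valid in all dimensions. If a kernel is not differentiable at coincident points, those pairs contribute zero to the map, as is customary. We obtain the following results.

- We characterize the kernels whose maps detect all dependent samples. For the total map, over all dimensions, one of the two kernels must be self-decomposable (Theorem 1). For the map of one variable there is an exact condition in each dimension, the other dimension being free (Theorem 2). Sufficiency follows from a scaling identity, and the main work is necessity.

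- We show that standard kernels already fail in low dimension. Every pair of bounded kernels has blind spots with planar variables. The Gaussian, Laplace and Matérn kernels have them with scalar variables in a strictly increasing relation (Theorem 3). Random features remove any fixed blind sample almost surely (Proposition 1).

Section 2 sets up the kernels and maps. Section 3 states the characterizations and proves sufficiency. Section 4 treats the standard kernels, and Section 5 concludes. The two necessity proofs are in Appendices A and B.

## 2 Kernel dependence and its sensitivity

Let $(X,Y)$ have a compactly supported law $P$ on $\mathbb R^{d_x}\times\mathbb R^{d_y}$, and let $(X',Y')$ be an independent copy. We identify a *sample* with its empirical law, and call it dependent if that law is not the product of its marginals. Let $\Delta(\omega,\omega')$ be the joint characteristic function minus the product of the marginal ones.

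### 2.1 Radial kernels

A symmetric kernel $N$ is *conditionally negative definite* (c.n.d.) if $\sum c_ic_jN(z_i,z_j)\le0$ whenever $\sum c_i=0$. We use two theorems of Schoenberg (1938). A kernel with zero diagonal is c.n.d. exactly when it equals $\|\Phi(z)-\Phi(z')\|^2$ for a map $\Phi$ into a Hilbert space. For continuous $f$ with $f(0)=0$, the kernel $f(\|x-x'\|^2)$ is c.n.d. in every dimension exactly when

$$f(r)=br+\int_{(0,\infty)}(1-e^{-rs})\,\mu(ds),\qquad b\ge0,\quad\mu\ge0,\quad\int\min(1,s)\,\mu(ds)<\infty.\tag{1}$$

We call $f$ a *profile* if in addition $\mu\ne0$, which excludes only the linear kernel. A profile is analytic on $(0,\infty)$ and has $f'>0$. For two profiles $f,g$, put

$$K_x(x,x')=-f(\|x-x'\|^2),\qquad K_y(y,y')=-g(\|y-y'\|^2).$$

Centering removes additive constants, so $f(r)=1-e^{-r/(2\sigma^2)}$ gives the Gaussian kernel. The Laplace, Matérn and rational quadratic kernels also have bounded profiles. Distance covariance has $f=g=\sqrt r$.

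Let $\tilde K_y$ be $K_y$ centered in both arguments under $P$. Then

$$\mathrm{HSIC}_{f,g}=\mathbb E[K_x(X,X')\tilde K_y(Y,Y')].$$

For a sample this is $n^{-2}\mathrm{Tr}(K_xHK_yH)$, where $H=I-\mathbf 1\mathbf 1^\top/n$. Let $p_s$ be the density of $\mathcal N(0,2sI)$, and let $\nu_f=\int p_s\,\mu(ds)>0$. Since $f(\|z\|^2)=b\|z\|^2+\int(1-\cos\omega\cdot z)\,\nu_f(\omega)\,d\omega$, we have the usual spectral bound

$$\mathrm{HSIC}_{f,g}\ge\iint|\Delta(\omega,\omega')|^2\,\nu_f(\omega)\nu_g(\omega')\,d\omega\,d\omega'.\tag{2}$$

Equality holds when neither profile has a linear part, and linear parts add nonnegative terms. Thus HSIC detects all dependence for every pair of profiles.

### 2.2 The sensitivity map

Define

$$S^x(x,y)=-4\,\mathbb E\big[\tilde K_y(y,Y')\,f'(\|x-X'\|^2)\,(x-X')\big],\tag{3}$$

with the integrand set to zero when $X'=x$, and define $S^y$ symmetrically. For a sample, $S^x(x_i,y_i)=n\,\partial\mathrm{HSIC}/\partial x_i$ whenever the kernel is differentiable or the $x_i$ are distinct. Up to the factor $n$, the pair $(S^x,S^y)$ is the *total map* of Pérez-Suay and Camps-Valls (2016). As in their formula, the bandwidth is held fixed when differentiating.

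We call $P$ *admissible* if $f'(\|X-X'\|^2)\|X-X'\|$ and its analogue for $Y$ are integrable, with ties counted as zero. All samples are admissible, and for Lipschitz kernels so are all compactly supported laws. Independence gives $S^x=0$ and $S^y=0$, because centered kernels have mean zero.

**Definition.** A *blind spot* is a dependent admissible law for which $S^x(X,Y)=0$ and $S^y(X,Y)=0$ almost surely.

### 2.3 Self-decomposable kernels

Put $\dot f(r)=rf'(r)$ and $\dot f(0)=0$. Concavity gives $0\le\dot f\le f$, so $\dot f$ is continuous.

**Definition.** A profile $f$ belongs to $\mathrm{SD}_d$ if $\dot f(\|x-x'\|^2)$ is c.n.d. on $\mathbb R^d$. We write $\mathrm{SD}=\bigcap_d\mathrm{SD}_d$.

The name comes from probability. The condition says that the vector $Z$ with characteristic function $e^{-f(\|z\|^2)}$ is *self-decomposable*: for each $c\in(0,1)$, it is distributed as $cZ$ plus an independent term (Sato, 1999, §15).

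By Schoenberg's theorem, $f\in\mathrm{SD}$ exactly when $\dot f$ has the form (1), say with data $\dot b,\dot\mu$. Dividing by $r$, this reads $f'(r)=\dot b+\int e^{-rs}\dot\mu((s,\infty))\,ds$. Uniqueness of Laplace transforms gives the classical test (Schilling et al., 2012, Ch. 5):

$$f\in\mathrm{SD}\iff\mu(ds)=\kappa(s)\,ds/s\ \text{ with $\kappa$ nonincreasing}.\tag{4}$$

Examples are $r^\alpha$ for $0<\alpha<1$, $\log(1+r)$, and the multiquadric $\sqrt{1+r}-1$.

## 3 Sensitivity maps as independence criteria

### 3.1 Characterization for the HSIC

The first result concerns the total map, which is the one used for causal inference.

**Theorem 1.** *Let $f,g$ be profiles. If $f\in\mathrm{SD}$ or $g\in\mathrm{SD}$, there is no blind spot in any dimensions $d_x,d_y$. Otherwise, in some dimension $d_x=d_y$, there is a sample that is a blind spot.*

The second concerns the map of one variable, which is the one relevant to feature ranking.

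**Theorem 2.** *Let $f,g$ be profiles and fix $d\ge1$. If $f\in\mathrm{SD}_d$, then for every $d_y$ and every dependent admissible law on $\mathbb R^d\times\mathbb R^{d_y}$,*

$$\mathbb E\|S^x(X,Y)\|^2\ \ge\ \frac{4\,\mathrm{HSIC}_{\dot f,g}^2}{\mathbb E\|X-\mathbb EX\|^2}\ >\ 0.\tag{5}$$

*If $f\notin\mathrm{SD}_d$, then for some $d_y$ there is a dependent sample in $\mathbb R^d\times\mathbb R^{d_y}$ on which $S^x$ vanishes.*

For $f=r^\alpha$ we have $\dot f=\alpha f$, so (5) bounds the sensitivity below in terms of the measure itself. For $f(r)=\int_0^r(1-e^{-t})\,dt/t$ we have $\kappa=\mathbf 1_{(0,1)}$, and $\dot f$ is the Gaussian profile. The map of this smooth kernel therefore controls HSIC with a Gaussian kernel on $X$.

### 3.2 Sufficiency of self-decomposability

Symmetrizing in the two copies of $(X,Y)$ gives an identity of the classical virial type. For every $x_0$,

$$\mathbb E\langle X-x_0,S^x(X,Y)\rangle=2\,\mathrm{HSIC}_{\dot f,g}=2\,\partial_t\mathrm{HSIC}_{f,g}(\sqrt t\,X,Y)\big|_{t=1}.\tag{6}$$

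The first inequality in (5) follows by Cauchy-Schwarz. For the second, note that $rse^{-rs}=s\,\partial_s(1-e^{-rs})$ and $|s\,\partial_sp_s|\le C_d\,p_{2s}$. Hence

$$\dot f(\|z\|^2)=b\|z\|^2+\int(1-\cos\omega\cdot z)\,\dot\nu(\omega)\,d\omega,\qquad\dot\nu(\omega)=\int\Big(\frac{\|\omega\|^2}{4s}-\frac d2\Big)p_s(\omega)\,\mu(ds).$$

By uniqueness in the Lévy-Khintchine formula, $f\in\mathrm{SD}_d$ exactly when $\dot\nu\ge0$. The function $\dot\nu$ is analytic in $\|\omega\|>0$, and it is not identically zero because $\mu\ne0$. So if $f\in\mathrm{SD}_d$, it is positive almost everywhere. Then (2), with $\dot\nu$ in place of $\nu_f$, gives $\mathrm{HSIC}_{\dot f,g}>0$ under dependence. This proves the first halves of both theorems. □

Two consequences describe the classes. First, if $f\in\mathrm{SD}_d$, the Riemann-Lebesgue lemma gives $\liminf_{r\to\infty}\dot f(r)>0$. Thus $f$ grows at least logarithmically, and *no bounded profile belongs to any* $\mathrm{SD}_d$.

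Second, the condition depends on $d$. Since $\dot\nu=-\mathrm{div}(\omega\nu_f)$, it says that $\|\omega\|^d\nu_f$ is radially nonincreasing. Take $\mu(ds)=s^{-3/2}(1+a\cos\log s)\,ds$ with $0\le a\le1$. With $u=\|\omega\|^2/4$ and $\beta=(d+1)/2$, the function $\|\omega\|^d\nu_f$ is proportional to $\Gamma(\beta)u^{-1/2}+a\,\Re[\Gamma(\beta+i)u^{-1/2-i}]$. It is nonincreasing exactly when

$$5a^2\le\frac{\Gamma(\beta)^2}{|\Gamma(\beta+i)|^2}=\prod_{j\ge0}\big(1+(\beta+j)^{-2}\big).$$

The right side decreases strictly in $d$, starting from $\sinh(\pi)/\pi<5$. Hence $\mathrm{SD}_1\supsetneq\mathrm{SD}_2\supsetneq\cdots$.

### 3.3 The randomized HSIC

The randomized measure of Pérez-Suay and Camps-Valls (2016), with complex transposes read as adjoints, is

$$\mathrm{RHSIC}=\frac1{D_xD_y}\sum_{a=1}^{D_x}\sum_{b=1}^{D_y}|\Delta(-\omega_a,\omega_b')|^2.$$

Its map can succeed where the map it approximates fails. The proof uses analyticity at random points, as in Chwialkowski et al. (2015).

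**Proposition 1.** *Fix a dependent sample and any $D_x,D_y\ge1$. If the frequencies have a joint density, then almost surely the gradients of RHSIC in $(x_i)$ and in $(y_i)$ are both nonzero.*

*Proof.* Put $G(\omega,\omega')=\omega\cdot\nabla_\omega|\Delta(-\omega,\omega')|^2$. Dilating the $x_i$ has the same effect as dilating the $\omega_a$, so

$$\sum_i\langle x_i,\partial_{x_i}\mathrm{RHSIC}\rangle=\frac1{D_xD_y}\sum_{a,b}G(\omega_a,\omega'_b).$$

The right side is real analytic in the frequencies. If it vanished identically, taking all $\omega_a$ equal and all $\omega_b'$ equal would give $G\equiv0$. Then $|\Delta(\omega,\omega')|=|\Delta(0,\omega')|=0$, contradicting dependence. Its zero set is therefore null. The same argument applies to $(y_i)$. □

## 4 Blind spots of standard kernels

The blind spots of Theorem 1 may have high dimension. For the kernels used in practice, much smaller ones exist. Normalize bounded profiles by $f(\infty)=g(\infty)=1$, and write $k(t)=1-f(t^2)$ and $l(t)=1-g(t^2)$.

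**Theorem 3.** *Let $f,g$ be bounded profiles.*

*(a) For all large $n$, there are two regular $n$-gons in $\mathbb R^2$ whose pairs of corresponding vertices form a blind spot.*

*(b) Suppose that $e^{ct}|k'(t)|$ and $e^{ct}|l'(t)|$ are eventually nonincreasing for some $c>0$, as for Gaussian, Laplace and Matérn kernels. For all large $n$, there is a scalar blind spot with $x_1<\dots<x_n$ and $y_1<\dots<y_n$.*

*(c) For two Gaussian kernels of equal bandwidth, (b) holds for every $n\ge10$, with $y_i=x_i$.*

These samples have no ties, so they are critical points of HSIC in the ordinary sense.

### 4.1 Planar variables

**Lemma 1.** *Suppose a group of pairs of orthogonal maps preserves an admissible law $P$ and is transitive on its support minus the origin. Suppose the stabilizer of each support point $(x,y)$ fixes only multiples of $x$ in the first space and only multiples of $y$ in the second. If $(1,1)$ is a critical point of $(t,u)\mapsto\mathrm{HSIC}(\sqrt tX,\sqrt uY)$, then the total map vanishes.*

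*Proof.* The map (3) is equivariant, so $S^x(x,y)=\alpha x$ on the support, for one constant $\alpha$. By (6), $\alpha\,\mathbb E\|X\|^2=0$. The same holds for $S^y$. □

*Proof of Theorem 3(a).* Let $F_n(R,R')$ be the HSIC of two centered regular $n$-gons of radii $R$ and $R'$. It extends continuously to $[0,\infty]^2$. It is zero if a radius is zero. It is at most $1/n$ if a radius is infinite, since one kernel matrix is then the identity. On the other hand, $F_n(1,1)\to\mathrm{HSIC}(U,U)>0$, where $U$ is uniform on the unit circle. For large $n$ the maximum is therefore interior. Apply Lemma 1 with the dihedral group. □

### 4.2 Scalar variables

We use the Poincaré-Miranda theorem (Miranda, 1940). A continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $p$, its $p$th component has opposite signs on the two faces normal to the $p$th axis.

*Proof of Theorem 3(b).* Choose $a>0$ and $\theta\in(0,1)$ such that

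$$\sum_{m\ge1}k(ma)\le\tfrac14,\qquad|k'(t+s)|\le\theta^m|k'(t)|\quad(t\ge a,\ s\ge ma,\ m=0,1,\dots),$$

and likewise for $l$. Take $n$ so large that

$$\min\{k(a),l(a)\}>\frac2{n(1-\theta)^2},\tag{7}$$

and then take $A>a$ with $k(A),l(A)<1/(2n)$. Our variables are the $2(n-1)$ gaps $x_{p+1}-x_p$ and $y_{p+1}-y_p$, each in $[a,A]$.

Put $L_{ij}=l(|y_i-y_j|)$. Every row mean of $L$ lies in $[1/n,3/(2n)]$, so

$$L_{ij}-\tfrac2n\le(HLH)_{ij}\le L_{ij}-\tfrac1{2n}.$$

The derivative of HSIC in the $p$th $x$-gap is $-2T_p/n^2$, where

$$T_p=\sum_{i\le p<j}|k'(x_j-x_i)|\,(HLH)_{ij}.$$

If the $p$th $y$-gap equals $A$, every term is negative. Suppose instead that it equals $a$. At most $m+1$ pairs in the sum span $m+1$ gaps, so

$$T_p\ge|k'(x_{p+1}-x_p)|\Big(l(a)-\frac2n\sum_{m\ge0}(m+1)\theta^m\Big)>0.$$

The same holds with $x$ and $y$ exchanged. By Poincaré-Miranda, all gap derivatives vanish at some point of the box. Since HSIC is translation invariant, its whole gradient vanishes there. □

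*Proof of Theorem 3(c).* When $k=l$, run the same argument on $n-1$ gaps with $y_i=x_i$. By symmetry, $S^y=S^x=0$. Rescale so that $k(t)=e^{-t^2/2}$, and take $a=1.7$. Then $k(a)>0.235$ and $\sum_{m\ge1}k(ma)<0.24$. On $[a,\infty)$ the function $|k'|$ decreases, and $|k'(t+a)/k'(t)|\le2e^{-3a^2/2}<0.03$. With $\theta=0.03$ and $n\ge10$, the right side of (7) is below $0.213$. □

### 4.3 Bandwidth selection and smooth laws

Pérez-Suay and Camps-Valls (2016) set the Gaussian bandwidth to the mean distance between points. This rule does not prevent blind spots. Let $\sigma=1$, let $U,U'$ be uniform on the unit circle, and let $B$ be Bernoulli($\varepsilon$), all independent. For $X=RBU$ and $Y=R'BU'$,

$$\mathrm{HSIC}=\varepsilon^2(1-\varepsilon)^2E(R)E(R'),\qquad E(R)=1-2e^{-R^2/2}+\frac1{2\pi}\int_0^{2\pi}e^{-R^2(1-\cos\vartheta)}\,d\vartheta.$$

We have $E<1$ on $[0,1]$, and $E\to1$ from above at infinity. So $E$ has a maximizer $R_*>1$. By Lemma 1, $R=R'=R_*$ gives a blind spot for every $\varepsilon\in(0,1)$. The mean distance varies continuously from $0$ to $4R_*/\pi>1$ with $\varepsilon$, so it equals $\sigma$ for some $\varepsilon$.

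A Gaussian blind spot cannot have a $C^1$ density $p$. Indeed, integration by parts gives

$$\int\langle S^x,\nabla_xp\rangle=-\mathbb E\,\mathrm{div}_xS^x=2\iint\|\omega\|^2|\Delta|^2\,\nu_f\nu_g>0.$$

However, adding a little smooth, compactly supported noise to a blind spot makes the map arbitrarily small while HSIC stays bounded below. Smoothness alone therefore gives no bound like (5).

## 5 Conclusions

HSIC characterizes independence for every kernel considered here, but its sensitivity map does so in all dimensions only when one kernel is self-decomposable. By (6), this means that a single displacement, the dilation, increases HSIC for all dependent data. The converses show that if the dilation fails, other displacements cannot always compensate.

When the map serves as a dependence score, the distance, logarithmic and multiquadric kernels thus carry a guarantee that the Gaussian kernel lacks. Consider an additive noise model whose forward and backward input-residual laws are admissible, with only the forward pair independent. With these kernels, the population sensitivity is zero in the causal direction and positive in the other.

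We have not characterized the total map when both dimensions are fixed. There, Theorem 2 gives a sufficient condition and Theorem 3 gives obstructions.

## A Necessity in Theorem 1

Assume that neither $f$ nor $g$ is in $\mathrm{SD}$. We construct a symmetric sample whose HSIC, as a function of the two scales, approximates the product of the two mixing measures in (1).

**Step 1: the sample.** Let $m\ge2$, and split $3m$ coordinates into three blocks of size $m$. Consider all pairs $\xi,\eta\in\{\pm1\}^{3m}$ such that, in each block, the entries of $\xi$ and of $\eta$ have the same product. The sample consists of the points $(\sqrt t\,\xi/2,\sqrt u\,\eta/2)$. It is dependent and has uniform marginals.

The pairs $(\xi,\eta)$ form a group, which acts transitively on the sample by sign changes. The sample is also preserved by simultaneous coordinate permutations that map blocks to blocks. These fix $\xi=\eta=\mathbf 1$ and are transitive on coordinates. By Lemma 1, it suffices to find a local maximum of its HSIC, $F(t,u)$, in $(0,\infty)^2$.

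**Step 2: its HSIC.** Put $\chi_T(\xi)=\prod_{i\in T}\xi_i$ and $q(\rho)=(1-e^{-\rho})/2$. With $q=q(st)$,

$$e^{-st\|\xi-\xi'\|^2/4}=\prod_i(1-q+q\,\xi_i\xi_i')=\sum_Tq^{|T|}(1-q)^{3m-|T|}\chi_T(\xi)\chi_T(\xi').$$

The linear part of $f$ affects only $|T|\le1$. The mean of $\chi_T(\xi)\chi_{T'}(\eta)$ is one if $T=T'$ is a union of blocks, and zero otherwise. Hence

$$F(t,u)=3a_1(t)b_1(u)+3a_2(t)b_2(u)+a_3(t)b_3(u),$$

$$a_j(t)=\int h_j(st)^m\,\mu(ds),\qquad h_j=q^j(1-q)^{3-j},$$

where $b_j$ is defined in the same way from $g$.

**Step 3: large $m$.** The function $h_1$ has its unique maximum, $4/27$, at $\rho=\log3$. Also $h_2,h_3\le1/8$, and $h_j(\rho)\le\min(1,\rho)$ for all $j$. Choose $\theta<4/27$ that bounds $h_2$ and $h_3$ everywhere and bounds $h_1$ outside $[1/2,2]$. Put

$$Z_m=\int_{1/2}^2h_1(\rho)^m\frac{d\rho}\rho,\qquad A_m(\tau)=\frac{a_1(e^\tau)}{Z_m}.$$

Then $Z_m^{1/m}\to4/27$. The quantities $a_2(e^\tau)/Z_m$ and $a_3(e^\tau)/Z_m$, and the contribution to $A_m(\tau)$ from $se^\tau\notin[1/2,2]$, are each at most

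$$\theta^{m-1}Z_m^{-1}\int\min(1,se^\tau)\,\mu(ds).\tag{8}$$

This tends to zero locally uniformly in $\tau$. The probability measures $Z_m^{-1}h_1^m\,d\rho/\rho$ on $[1/2,2]$ concentrate at $\log3$. Substituting $\rho=se^\tau$, we obtain for every continuous compactly supported $\phi$

$$\int\phi\,A_m\,d\tau\longrightarrow\int\phi\,d\lambda,\tag{9}$$

where $\lambda$ is the image of $\mu$ under $s\mapsto\log((\log3)/s)$.

**Step 4: a local maximum.** By (4), $\lambda$ does not have a nondecreasing density, so its distributional derivative is not nonnegative. Hence there is a smooth compactly supported probability density $\phi$ for which $\Lambda(\tau)=\int\phi(\sigma-\tau)\,\lambda(d\sigma)$ is not nondecreasing. Choose $\tau_2<\tau_3$ and $\delta>0$ with $\Lambda(\tau_2)-\Lambda(\tau_3)>2\delta$.

The measure $\lambda$ is finite on left half-lines, so $\Lambda(-\infty)=0$. Choose $\tau_1<\tau_2-\operatorname{diam}\operatorname{supp}\phi$ with $\Lambda(\tau_1)<\delta$. By (9), for each large $m$ there are $\sigma,\sigma'\in\operatorname{supp}\phi$ with

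$$A_m(\sigma+\tau_2)-A_m(\sigma+\tau_3)>2\delta,\qquad A_m(\sigma'+\tau_1)<\delta.$$

Since $A_m\ge0$, its maximum on $I_m=[\sigma'+\tau_1,\sigma+\tau_3]$ exceeds both endpoint values by at least $\delta$. All the $I_m$ lie in one compact set. The same argument for $g$ gives $B_m$, $J_m$ and $\delta'$.

The maximum of $A_m(\tau)B_m(\tau')$ on $I_m\times J_m$ therefore exceeds all its boundary values by at least $\delta\delta'$. By (8),

$$Z_m^{-2}F(e^\tau,e^{\tau'})=3A_m(\tau)B_m(\tau')+o(1)$$

uniformly on these rectangles. So for large $m$, $F$ has an interior maximum. □

## B Necessity in Theorem 2

Assume that $S^x$ vanishes on no dependent sample with $d_x=d$. We prove that $f\in\mathrm{SD}_d$. For a vector field $v$, define

$$N_v(z,z')=\langle v(z)-v(z'),z-z'\rangle\,f'(\|z-z'\|^2),\qquad N_v(z,z)=0.$$

We must show that $N_v$ is c.n.d. for $v(z)=z$. We first find some field with this property on each finite set, and then pass to an invariant one. The duality in Step 1 is that between stresses and motions in rigidity theory (Connelly, 1982). For $d=1$, kernels of this form also occur in the Howland-Kato commutator problem, where positivity forces monotonicity of bounded functions (Herbst and Kriete, 2018).

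**Step 1: on any $n\ge2$ distinct points $z_i$, some $N_v$ is c.n.d. and nonzero.** Let $V$ be the space of symmetric $n\times n$ matrices $A$ with $A\mathbf 1=0$. Let $W\subset V$ be the subspace defined by

$$\sum_{j\ne i}A_{ij}\,f'(\|z_i-z_j\|^2)(z_i-z_j)=0\quad\text{for all }i.\tag{10}$$

Suppose that some $A\in W$ is positive definite on $\mathbf 1^\perp$. Put $\delta_{ij}=A_{ii}+A_{jj}-2A_{ij}$, so that $H\delta H=-2A$. Thus $\delta$ is the squared-distance matrix of a nondegenerate simplex. Such matrices form an open cone among symmetric matrices with zero diagonal.

Let $M$ be a large integer and $\eta=M^{-1/2}$. For $i\ne j$, the numbers

$$g^{-1}\big((1-1/M)g(1)+\eta\delta_{ij}\big)-1=\eta\big(\delta_{ij}/g'(1)+o(1)\big)$$

are then the squared distances $\|u_i-u_j\|^2$ of some Euclidean points $u_i$. Take orthonormal vectors $e_{ia}$, for $i\le n$ and $a\le M$, and put $y_{ia}=(u_i,e_{ia}/\sqrt2)$. The sample $(z_i,y_{ia})$ is dependent, because $Y$ determines the nonconstant $X$.

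For all $i,j,a$, including $i=j$, the average over $b$ of $g(\|y_{ia}-y_{jb}\|^2)$ is $(1-1/M)g(1)+\eta\delta_{ij}$. The average over $b$ of $\tilde K_y(y_{ia},y_{jb})$ is therefore $2\eta A_{ij}$. By (3) and (10), $S^x=0$, contrary to our assumption.

So $W$ misses the interior of the positive semidefinite cone of $V$. That cone is self-dual, and separation gives a nonzero positive semidefinite element of $W^\perp$. Pairing (10) with vectors $v(z_i)$ shows that $W^\perp=\{HN_vH\}$ as $v$ varies. Hence some $-HN_vH$ is nonzero and positive semidefinite, which proves the claim.

**Step 2: a compact family on a lattice.** Put $w(\rho)=\rho f'(\rho^2)$. If $w$ is constant, then $f$ is a multiple of $\sqrt r$ and we are done. Otherwise $w(\rho)=w(2\rho)=w(3\rho)$ cannot hold identically, since the numbers $2^i3^j$ with $i,j\in\mathbb Z$ are dense in $(0,\infty)$. By analyticity, it holds for at most countably many $\rho$. Fix $\varepsilon>0$ such that it fails at $\rho=\varepsilon\sqrt j$ for each $j=1,\dots,d$.

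Let $\mathcal L=\varepsilon\mathbb Z^d$ and $B_R=\varepsilon\{-R,\dots,R\}^d$. We claim that for $R\ge2$, a c.n.d. kernel $N_v$ on $B_{R+1}$ that vanishes on $B_R\times B_R$ is zero.

Write $N_v=\|\Phi(z)-\Phi(z')\|^2$, so that $\Phi$ is constant on $B_R$. Take $z\in B_{R+1}\setminus B_R$, and let $e=\varepsilon\operatorname{sign}(z)$ coordinatewise. The points $z-je$, $j=1,2,3$, lie in $B_R$. Since $N_v$ vanishes between them, $\alpha=\langle v(z)-v(z-je),e\rangle$ does not depend on $j$. Since $\Phi$ is constant on them, neither does

$$N_v(z,z-je)=\alpha\,w(j\|e\|)/\|e\|.$$

The choice of $\varepsilon$ forces $\alpha=0$. Thus $\Phi(z)=\Phi(z-e)$, and the claim follows.

Let $\ell(N)$ be the sum of $N$ over $B_2\times B_2$. By the claim, $\ell$ is strictly positive on the nonzero c.n.d. kernels $N_v$ on $B_R$. Those with $\ell=1$ therefore form a compact convex set, which is nonempty by Step 1.

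On a box or on $\mathcal L$, we have $N_v=0$ exactly when $v$ is *rigid*, meaning that $v(z)=\Omega z+v_0$ with $\Omega$ skew-symmetric. Fields that represent the same kernel on nested boxes can thus be patched together. A diagonal argument now shows that

$$\mathcal B=\{N_v\text{ on }\mathcal L:\ N_v\text{ is c.n.d.},\ \ell(N_v)=1\}$$

is nonempty, convex, and compact for pointwise convergence.

**Step 3: an eigenvector of the translations.** Let $T_a$ denote translation by $a\in\mathcal L$, acting on fields and on kernels. The map $N\mapsto T_aN/\ell(T_aN)$ sends $\mathcal B$ continuously into itself. It has a fixed point by the Schauder-Tychonoff theorem, which applies to any continuous self-map of a nonempty compact convex set in a locally convex space.

The elements of $\mathcal B$ with the resulting eigenvalue form a compact convex set, which the other normalized translations preserve. Repeating the argument for the $d$ generators of $\mathcal L$, we obtain $N=N_v\in\mathcal B$ and $c\in\mathbb R^d$ with

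$$T_aN=e^{2c\cdot a}N\qquad(a\in\mathcal L).\tag{11}$$

In particular, $T_av-e^{2c\cdot a}v$ is rigid for every $a$.

**Step 4: $Q(z-z')f'(\|z-z'\|^2)$ is c.n.d. on $\mathcal L$ for some nonzero quadratic form $Q\ge0$.**

Suppose first that $c=0$. Then $v(z+a)-v(z)-v(a)+v(0)=\Omega_az$ with $\Omega_a$ skew-symmetric. The expression $\langle\Omega_az,z'\rangle$ is symmetric in $(a,z)$ and antisymmetric in $(z,z')$, so it vanishes. Thus $v$ is affine, and $N$ itself has the required form.

Suppose now that $c\ne0$, and pick $a_0\in\mathcal L$ with $c\cdot a_0<0$. Translations act unipotently on rigid fields, so $T_{a_0}-e^{2c\cdot a_0}$ is invertible on them. After subtracting a rigid field, we may assume that this operator annihilates $v$. It then annihilates each rigid field $T_av-e^{2c\cdot a}v$, which must therefore be zero. Hence $v(z)=e^{2c\cdot z}v_0$.

Since $N\ge0$, we have $(c\cdot z)(v_0\cdot z)\ge0$ for all $z$. As $N\ne0$, the vector $v_0$ is a positive multiple of $c$, and we rescale so that $v_0=c$. With $\zeta=c\cdot(z-z')$,

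$$N(z,z')=2e^{c\cdot(z+z')}\,\zeta\sinh\zeta\ f'(\|z-z'\|^2).\tag{12}$$

Write again $N=\|\Phi(z)-\Phi(z')\|^2$. By (11), the sequence $\Phi(z+ja_0)$ is Cauchy as $j\to\infty$, and its limit does not depend on $z$. Move the origin of the Hilbert space to that limit. Then (11) gives $\|\Phi(z)\|^2=\gamma e^{2c\cdot z}$ for some $\gamma\ge0$. With $\Psi(z)=e^{-c\cdot z}\Phi(z)$,

$$N(z,z')=2e^{c\cdot(z+z')}\big(\gamma\cosh\zeta-\langle\Psi(z),\Psi(z')\rangle\big).$$

Comparing with (12) and multiplying by $\zeta/\sinh\zeta$, read as $1$ at $\zeta=0$, gives

$$\zeta^2f'(\|z-z'\|^2)=\gamma\,\zeta\coth\zeta-\frac\zeta{\sinh\zeta}\,\langle\Psi(z),\Psi(z')\rangle.$$

The kernels $C_j=(1+\zeta^2/(\pi j)^2)^{-1}$ are positive definite. Hence $\zeta/\sinh\zeta=\prod_{j\ge1}C_j$ is positive definite, and $\zeta\coth\zeta=1+2\sum_{j\ge1}(1-C_j)$ is c.n.d. By the Schur product theorem the right side is c.n.d., and we take $Q(z)=(c\cdot z)^2$.

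**Step 5: averaging.** Signed permutations of the coordinates preserve $\mathcal L$. Averaging over them replaces $Q(z)$ by $(\mathrm{Tr}\,Q/d)\|z\|^2$, where $\mathrm{Tr}\,Q>0$. Hence $\dot f(\|z-z'\|^2)$ is c.n.d. on $\varepsilon\mathbb Z^d$. Let $\varepsilon\to0$ through the permitted values. Since $\dot f$ is continuous, $f\in\mathrm{SD}_d$. □
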